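# ON THE NUMBER OF SWEEPS REQUIRED BY THE REDUCED BLOCK SOR METHOD FOR CAPACITATED QUADRATIC TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced block successive overrelaxation method of Cottle and Pang was designed for the capacitated quadratic transportation problem. We determine its worst-case behavior on the natural four-block dual of that problem. Consider $n\times n$ problems with integral supplies, demands and capacities and with weights in $[1,\kappa]$. Without overrelaxation, $O(\kappa(n^2\Gamma+n^3\ln(1/\varepsilon)))$ sweeps reduce the dual gap from $\Gamma\ge1$ to $\varepsilon\le1/n$. For $\kappa\ge100$ and large $n$, we construct a problem and a starting vector for which every sequence the method can generate needs this many sweeps, up to an absolute constant. Thus no admissible rule for choosing the relaxation parameters, adaptive or not, improves the order of the bound. For a fixed relaxation limit, the bound with $\kappa=1$ is already attained by the nearest doubly stochastic matrix problem.

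**Key Words:** Block successive overrelaxation, quadratic transportation problem, linear complementarity problem, lower bounds, total unimodularity.

## 1. Introduction

Cottle and Pang [6] proved the convergence of a reduced block successive overrelaxation (BSOR) method for a class of linear complementarity problems with unbounded level sets. Their motivating application was the capacitated quadratic transportation problem, and they closed by suggesting that the method might be efficient for it. We ask how efficient it can be.

The problem is

$$
\begin{aligned}
\text{minimize}\quad&\phi(x)=\sum_{i,j=1}^n\Big(c_{ij}x_{ij}+\frac{x_{ij}^2}{2a_{ij}}\Big)\\
\text{subject to}\quad&\sum_jx_{ij}\le s_i,\qquad\sum_ix_{ij}\ge d_j,\qquad x_{ij}\ge0,\qquad x_{ij}\le u_{ij}.
\end{aligned}\tag{1}
$$

The costs $c_{ij}$ are arbitrary real numbers. We say that (1) belongs to $\mathcal T(n,\kappa)$ if:

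(B1) the $s_i,d_j,u_{ij}$ are integers and $\sum s_i=\sum d_j$;

(B2) some feasible $x$ has $0<x_{ij}<u_{ij}$ for all $i,j$;

(B3) the weights satisfy $1\le a_{ij}\le\kappa$.

Write the constraints as $Fx\le f$, partitioned into four blocks $F_\nu x\le f_\nu$ in the order shown. With $A=\operatorname{diag}(a_{ij})$, the dual is

$$
\text{minimize}\quad\psi(y)=(f+FAc)'y+\tfrac12y'FAF'y\quad\text{subject to}\quad y=(p,q,\lambda,\mu)\ge0.\tag{2}
$$

We call $p,q$ the *prices* and $G(y)=\psi(y)-\min\psi$ the *gap*.

*Remark.* The formulation is not written out in [6]. Ours agrees with the description given there: it has four blocks, $A$ is diagonal, and assumptions (A1)–(A3) of [6] hold with the supply and demand constraints as the index set. Indeed, by (B1) and (B2), the solutions of $F'y=0$, $f'y=0$, $y\ge0$ are the vectors with $\lambda=\mu=0$ and all prices equal.

Our purpose is to show that the number of sweeps needed to reduce the gap from $\Gamma\ge1$ to $\varepsilon\le1/n$ has worst-case order

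$$
\kappa\big(n^2\Gamma+n^3\ln(1/\varepsilon)\big).\tag{3}
$$

Section 3 gives the upper bound for each fixed relaxation limit $\omega^*$. Section 4 gives the principal result. For $\kappa\ge100$ and large $n$, a single problem and starting vector force (3) for all $\omega^*\in(0,2)$ and all admissible relaxation parameters. Section 5 obtains (3) for doubly stochastic matrices, starting from zero prices, when $\omega^*$ is fixed.

Much has been learned about such methods since [6]. Luo and Tseng [9], [10] proved convergence and a linear rate for regular splittings without bounded level sets. Wang and Lin [14] expressed a global rate through an error-bound constant. Gladin and Ibodova [7] sharpened this for coordinate descent on box-constrained quadratics and gave a slow two-variable family. Sun and Ye [13] proved lower bounds for cyclic coordinate descent on unconstrained quadratics. To our knowledge, no matching bounds have been given for (1), nor any lower bound for it that covers all the relaxation parameters admitted in [6]. Young's theory [15] for linear systems would lead one to expect that well-chosen parameters replace $\kappa n^3$ by its square root.

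Several of our ingredients are familiar. The term in $\Gamma$ reflects the price wars of auction algorithms [2] and the stalling of Dykstra's method [1]. Lemma 3.1 is a proximity argument in the manner of [4], and total unimodularity was used to bound a first-order method in [8]. The graph in Section 5 is modeled on the lollipop graph of random walk theory [3]. The main new device is a part of the network in which the error rotates at every sweep, whatever overrelaxation is applied to the prices. The nonnegativity requirement on the relaxation step, which goes back to [5], then forbids overrelaxation of $\lambda$ and $\mu$.

## 2. Preliminary discussion

Let $x^*$ be the solution of (1), and put $x(y)=-A(c+F'y)$. Thus

$$
x_{ij}(y)=a_{ij}(q_j-p_i-c_{ij}+\lambda_{ij}-\mu_{ij}),\qquad\nabla\psi(y)=f-Fx(y).
$$

We use the norms $|x|^2=x'A^{-1}x$, $\|y_\nu\|^2=y_\nu'F_\nu AF_\nu'y_\nu$ and $\|y\|^2=\sum_\nu\|y_\nu\|^2$. Constants implied by $O(\cdot)$ are absolute. Expanding the square and using strong duality gives, for all $x$ and $y$,

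$$
G(y)+\phi(x)-\phi(x^*)=\tfrac12|x-x(y)|^2+y'(f-Fx).\tag{4}
$$

For $y\ge0$, taking $x=x^*$ gives $G(y)\ge\frac12|x(y)-x^*|^2$ and $G(y)\ge\lambda'x^*$.

The *excess* of row $i$ is $\sum_jx_{ij}-s_i$, and the *deficit* of column $j$ is $d_j-\sum_ix_{ij}$. The minimizer $\hat y_\nu$ of $\psi$ over one block, with the others fixed, is called its *target*. With $x=x(y)$, the targets are

$$
\begin{aligned}
\hat p_i&=\Big(p_i+\frac{\text{excess}_i}{\sum_ja_{ij}}\Big)_+,&\qquad
\hat q_j&=\Big(q_j+\frac{\text{deficit}_j}{\sum_ia_{ij}}\Big)_+,\\
\hat\lambda_{ij}&=\Big(\lambda_{ij}-\frac{x_{ij}}{a_{ij}}\Big)_+,&
\hat\mu_{ij}&=\Big(\mu_{ij}+\frac{x_{ij}-u_{ij}}{a_{ij}}\Big)_+.
\end{aligned}\tag{5}
$$

Let $\omega^*\in(0,2)$. A *sweep* of the method of [6] treats $\nu=1,\dots,4$ in turn. It computes $\hat y_\nu$ at the current point and replaces $y_\nu$ by $y_\nu+\omega_\nu(\hat y_\nu-y_\nu)$, where $\omega_\nu$ is any number such that

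$$
\min\{\omega^*,1\}\le\omega_\nu\le\omega^*,\qquad y_\nu+\omega_\nu(\hat y_\nu-y_\nu)\ge0.\tag{6}
$$

The sweep ends with the *reduction*, which subtracts the least price from all prices. This changes neither $G(y)$ nor $x(y)$. The blockwise reductions of [6] are void here because the targets are unique.

A *run* is any sequence $y^0,y^1,\dots$ of nonnegative vectors produced by successive sweeps. If a solution is reached, the sequence is taken to be constant thereafter.

Consider one sweep from $y$ to $y^+$. Let $\hat x^\nu$ be the primal vector obtained when block $\nu$, at its turn, is set to its target. Then $\hat v_\nu=f_\nu-F_\nu\hat x^\nu$ satisfies $\hat v_\nu\ge0$ and $\hat v_\nu'\hat y_\nu=0$. Put

$$
\hat y=(\hat y_1,\dots,\hat y_4),\quad\eta=\|\hat y-y\|,\quad\tau=\sum_\nu\hat v_\nu'y_\nu,\quad\Delta=\eta^2+\tau,\quad\delta=\omega^*(2-\omega^*).
$$

**Proposition 2.1.** *For every sweep and every $z\ge0$,*

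$$
G(y)-G(y^+)\ge\delta\Delta/2,\tag{7}
$$

$$
G(y)-G(z)\le\tau+8\eta\|y-z\|.\tag{8}
$$

*Proof.* Let $\eta_\nu=\|\hat y_\nu-y_\nu\|$, so that $\sum\eta_\nu\le2\eta$. Step $\nu$ lowers $\psi$ by exactly
$$\omega_\nu\hat v_\nu'y_\nu+\tfrac12\omega_\nu(2-\omega_\nu)\eta_\nu^2.$$
By (6), $\omega_\nu\ge\delta/2$ and $\omega_\nu(2-\omega_\nu)\ge\delta$. This proves (7).

Next, $\nabla_\nu\psi(y)=\hat v_\nu+F_\nu(\hat x^\nu-x(y))$, and $|\hat x^\nu-x(y)|\le2(\eta_1+\dots+\eta_4)\le4\eta$. Since $\hat v_\nu'z_\nu\ge0$, convexity gives
$$G(y)-G(z)\le\nabla\psi(y)'(y-z)\le\tau+4\eta\sum_\nu\|y_\nu-z_\nu\|,$$
and (8) follows. $\square$

## 3. The upper bound

We use three standard facts.

- A solvable linear program with a totally unimodular matrix and integral data has an integral optimal value [12].
- Every vector of a subspace is a sum of *elementary* vectors of that subspace (nonzero vectors of minimal support), each of whose nonzero entries has the sign of the corresponding entry of the given vector [11].
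- The elementary vectors of the kernel of a totally unimodular matrix are multiples of $\{0,\pm1\}$-vectors [12].

The matrix $F$ is totally unimodular. Up to signs of rows, it consists of the incidence matrix of a bipartite graph and two identity matrices.

**Lemma 3.1.** *Let (B1) hold, let $J$ be a set of rows of $F$, and suppose that $x$ satisfies*
$$\rho:=\sum_{l\in J}|(Fx-f)_l|+\sum_{l\notin J}\big((Fx-f)_l\big)_+<1.$$
*Then there is a feasible $\bar x$, with equality in the rows $J$, at Euclidean distance at most $\rho\sqrt{2n}$ from $x$.*

*Proof.* Consider the system $Fx+v-r=f$, $v\ge0$, $v_J=0$. The given $x$ extends to a solution $(x,v,r)$ with $\sum|r_l|=\rho$. The minimum of $\sum|r_l|$ over all solutions is an integer, hence zero. Let $(x^0,v^0,0)$ attain it.

Decompose $(x^0-x,v^0-v,-r)$ as above into positive multiples of elementary $\{0,\pm1\}$-vectors of the kernel of $[F\ \ I\ \ {-I}]$. Keep only the terms with a nonzero $r$-part. Their coefficients sum to at most $\rho$. Adding these terms to $(x,v,r)$ gives a vector $(\bar x,\bar v,0)$ in which each $\bar v_l$ lies between $v_l$ and $v_l^0$. Thus $\bar x$ is feasible, with equality on $J$.

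It remains to show that the $x$-part of an elementary vector has at most $2n$ nonzero entries. Suppose its support $X$ is larger. The matrices supported on $X$ with zero row and column sums then form a space of dimension at least two. For each arc of $X$, the elementary vector has a nonzero $v$- or $r$-entry in each of the two bound constraints of that arc. Hence every such matrix extends to a kernel vector within the support of the elementary vector. This contradicts minimality. $\square$

**Theorem 3.1.** *For every problem in $\mathcal T(n,\kappa)$, every $\omega^*\in(0,2)$ and every run,*

$$
G(y^{k+1})\le G(y^k)-\frac{\delta}{144\kappa n^2}\min\Big\{1,\frac{G(y^k)}n\Big\}.\tag{9}
$$

*Consequently, if $G(y^0)\le\Gamma$ and $0<\varepsilon\le n$, then $G(y^k)\le\varepsilon$ whenever*
$$k\ge1+144\,\kappa\,\delta^{-1}\big(n^2\Gamma+n^3\ln(n/\varepsilon)\big).$$

*Proof.* Consider a sweep from $y$. Define $\rho$ as in Lemma 3.1, with $x=x(\hat y)$ and with $J$ the support of $\hat y$.

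The vector $\hat x^\nu$ satisfies the constraints of block $\nu$, with equality in those that belong to $J$. Since all relaxation parameters lie within $1$ of $1$, we have $|x(\hat y)-\hat x^\nu|\le2\eta$. The $\ell_1$-norm of this difference is therefore at most $2\eta n\sqrt\kappa$. Each column of $F_\nu$ has a single nonzero entry, equal to $\pm1$. Hence $\rho\le8\eta n\sqrt\kappa$.

If $\rho\ge1$, then $\Delta\ge1/(64\kappa n^2)$. If $\rho<1$, apply (4) to $\hat y$ and the vector $\bar x$ of Lemma 3.1. This gives $G(\hat y)\le n\rho^2\le64\kappa n^3\eta^2$, and (8) with $z=\hat y$ yields $G(y)\le72\kappa n^3\Delta$. In either case (7) implies (9).

By (9), at most $144\kappa n^2\Gamma/\delta$ sweeps begin with $G\ge n$. Each later sweep multiplies the gap by at most $1-\delta/(144\kappa n^3)$. $\square$

## 4. A lower bound for all relaxation parameters

The following theorem shows that the choice $\omega^*=1$ is already optimal in the worst case, up to an absolute constant.

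**Theorem 4.1.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge100$, $\Gamma\ge1$ and $0<\varepsilon\le1/n$. Then there are a problem in $\mathcal T(n,\kappa)$ with unit capacities and a vector $y^0\ge0$ with $G(y^0)\le\Gamma$ such that, for every $\omega^*\in(0,2)$ and every run from $y^0$,*
$$G(y^k)>\varepsilon\qquad\text{for all }k\le c_0\,\kappa\big(n^2\Gamma+n^3\ln(1/\varepsilon)\big).$$

The proof rests on two lemmas. The first isolates the rotation.

**Lemma 4.1.** *There is a positive integer $N$ with the following property. Let $\omega_1,\omega_2\in[1,2]$ and $(P,Q)\ne(0,0)$, and put*

$$
P^+=P+\frac{\omega_1}{12}(Q-2P),\qquad Q^+=Q+\frac{\omega_2}{12}\big(P-2Q+8(P^+-P)\big).\tag{10}
$$

*Then there are multiples $b,\tilde b\in[-1,1]$ of $1/N$ such that $\tilde bQ-bP<0<\tilde bQ^+-bP^+$.*

*Proof.* Let $u=1/\omega_1$ and $v=1/\omega_2$. The map (10) has matrix $I-B^{-1}K$, where
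$$B=\begin{pmatrix}12u&0\\-8&12v\end{pmatrix},\qquad K=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
The polynomial $\det(K-zB)=144uvz^2-8(3u+3v-1)z+3$ has discriminant
$$64\big[(3u+3v-1)^2-27uv\big].$$
The bracket is convex in each variable separately. At the corners of $[\frac12,1]^2$ it takes the values $-2,-\frac54,-\frac54,-\frac{11}4$, so it is negative on the whole square. Thus (10) has no real eigenvalue.

By compactness, the angle between $(P,Q)$ and $(P^+,Q^+)$ is at least an absolute constant $\alpha>0$. The directions having a negative inner product with the first vector and a positive one with the second form an open arc of length at least $\alpha$. Consecutive points of the $1/N$-grid on the boundary of $[-1,1]^2$ differ in direction by at most $1/N$. If $N>1/\alpha$, one of them, written $(-b,\tilde b)$, has its direction in that arc. $\square$

**The construction.** From now on $n$ exceeds a suitable absolute constant. Put $a=\kappa/100$ and $h=\lfloor n/5\rfloor$. Partition $\{1,\dots,n\}$ into sets $R,S,Z$, in the same way for rows and columns. Here $|S|=2h$, and $g=|R|$ is an odd multiple of $3$ with $n/2\le g\le n/2+6$.

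The rotation takes place in $R$ and the slow motion in $S$. The prices in $Z$ will stay at zero, so that the reduction does nothing.

Each arc $(i,j)$ will be *open*, *closed*, a *lower trigger* or an *upper trigger*, and will have a reference flow $x^\circ_{ij}$. Unless stated otherwise, an arc is closed and has weight $a$, and supplies and demands equal $1$. All capacities equal $1$. We put $x^\circ=0$ on closed arcs and lower triggers, and $x^\circ=1$ on upper triggers. The arcs of $Z\times Z$ are open, with $x^\circ=1/|Z|$.

*The set $R$.* Divide $R$ into classes of consecutive indices, and give each class an amplitude. Each multiple of $1/N$ in $(-1,1)$ is the amplitude of a class of size $3$. The remaining indices form two classes of equal size, with amplitudes $1$ and $-1$. All class sizes are then multiples of $3$.

Let $b_i$ be the amplitude of $i\in R$, and let $b_i=0$ outside $R$. Then $\sum b_i=0$ and $b'b\ge0.9g$. Put $\vartheta_{ij}=gb_ib_j/b'b$, so that $|\vartheta_{ij}|\le10/9$. The arcs of $R\times R$ are defined as follows.

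| $i+j \bmod 3$ | type | weight |
|---|---|---|
| 0 | lower trigger | $(3an/g)(2+\vartheta_{ij})$ |
| 1 | upper trigger | $(3an/g)(2+\vartheta_{ij})$ |
| 2 | closed | $(3an/g)(7+g/n+6\vartheta_{ij})$ |

These weights lie in $[a,100a]$. Supplies and demands in $R$ equal $g/3$. A row of $R$ has equally many arcs of each type to each class. Hence, for $i\in R$,

$$
\sum_ja_{ij}=12an,\qquad\sum_ja_{ij}b_j=8anb_i,\qquad\sum_{\text{lower}}a_{ij}=2an,\qquad\sum_{\text{lower}}a_{ij}b_j=anb_i,\tag{11}
$$

where the last two sums run over the lower triggers of row $i$. The same identities hold for columns.

*The set $S$.* There are two versions. Each specifies numbers $\beta,\sigma,\gamma$ and vectors $w$ (for rows) and $\tilde w$ (for columns) that vanish outside $S$.

*Version I.* Split $S$ into sets $S_+$ and $S_-$ of size $h$. One column of $S_+$ has demand $2$, and one row of $S_-$ has supply $2$. The arcs of $S_+\times S_+$ are open with $x^\circ_{ij}=(d_j-\frac1{2h})/h$. Those of $S_-\times S_-$ are open with $x^\circ_{ij}=(s_i-\frac1{2h})/h$. Let $w=\tilde w=\pm1$ on $S_\pm$, and put
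$$\beta=\frac1{2han},\qquad\sigma=0,\qquad\gamma=\frac hn.$$

*Version II.* Arrange the rows and columns of $S$ in two disjoint cycles of $2h$ nodes each, with rows at the even positions. An arc between adjacent positions of the same cycle is open and has weight $1$. An arc between adjacent positions of different cycles is closed and has weight $2a-1$. At position $l$, the entry of $w$ or $\tilde w$ is $\cos(\pi l/h)$. Put
$$\chi=2-2\cos\frac\pi h,\qquad H=(2h\chi)^{-1/2},\qquad\sigma=\frac\chi{an},\qquad\beta=\sigma H,\qquad\gamma=\frac{2-\chi}{an},$$
and let $x^\circ_{ij}=\frac12-H(\tilde w_j-w_i)$ on these open arcs.

In both versions $a\beta=O(n^{-2})$ and $\sigma+\gamma\le\frac14$. The entries of $w$ sum to zero, as do those of $\tilde w$. It follows that

$$
\sum_ja_{ij}\tilde w_j=0\ \text{ for all }i,\qquad\sum_ja_{ij}=an\ \text{ and }\ \sum_ja_{ij}b_j=0\ \text{ for }i\notin R,\tag{12}
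$$

and likewise for columns. Define
$$\Theta(U,V)=U+\beta-\sigma U+\gamma(V-U).$$
Suppose each open arc of $S\times S$ carries the flow $x^\circ_{ij}+a_{ij}(V\tilde w_j-Uw_i)$ and the closed arcs carry none. Direct summation shows that

$$
\text{excess}_i=an\,w_i\big(\Theta(U,V)-U\big),\qquad\text{deficit}_j=an\,\tilde w_j\big(\Theta(V,U)-V\big)\qquad(i,j\in S).\tag{13}
$$

These flows lie in $[0,1]$ whenever

$$
U,V\ge0,\qquad\sigma U,\ \sigma V\le\beta,\qquad|U-V|\le\beta/\gamma.\tag{14}
$$

Indeed, in Version I they differ from $x^\circ_{ij}\in[\frac1{2h},\frac2h]$ by at most $1/(2h^2)$. In Version II they differ from $\frac12$ by at most $H\sqrt\chi+\beta/\gamma=O(h^{-1/2})$.

*The costs and the starting vector.* Let $\Lambda\ge1$ be a parameter. Put $\Lambda_i=0$ on $Z$ and $\Lambda_i=\Lambda$ elsewhere, and write $t_{ij}=(q_j-\Lambda_j)-(p_i-\Lambda_i)$. Choose the costs so that

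$$
x_{ij}(y)=\begin{cases}a_{ij}(t_{ij}+\lambda_{ij}-\mu_{ij}-\Lambda)&\text{on closed arcs,}\\x^\circ_{ij}+a_{ij}(t_{ij}+\lambda_{ij}-\mu_{ij})&\text{on all other arcs.}\end{cases}\tag{15}
$$

The matrix with entries $s_id_j/\sum_ls_l\in(0,\frac13]$ verifies (B2). Hence the problem belongs to $\mathcal T(n,\kappa)$.

We call $y$ *standard*, with parameters $(P,Q,U,V)$ and $(\bar P,\bar Q,\bar U,\bar V)$, if the following conditions hold.

1. The prices are $p_i=\Lambda_i+Pb_i+Uw_i$ and $q_j=\Lambda_j+Qb_j+V\tilde w_j$.
2. On closed arcs, $\lambda_{ij}=\Lambda-\bar t_{ij}$, where $\bar t_{ij}$ is the value that $t_{ij}$ would have with the barred parameters.
3. The values of $\lambda$ on lower triggers and of $\mu$ on upper triggers depend only on the ordered pair of classes. For each pair they satisfy $\lambda-\mu=-\bar t$.
4. All other entries of $\lambda$ and $\mu$ vanish.

Let $\zeta=1/(\kappa n^2)$. The starting vector $y^0$ is the standard vector whose two sets of parameters both equal $(\zeta,0,0,0)$, with $\lambda=(-t)_+$ on lower triggers and $\mu=t_+$ on upper triggers.

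Finally, define $m_0=0$ and $m_{k+1}=m_k+2(\beta-\sigma m_k)$. This sequence is increasing, and $\beta-\sigma m_k=\beta(1-2\sigma)^k$.

**Lemma 4.2.** *Consider any $\omega^*\in(0,2)$ and any run from $y^0$. As long as $m_k\le\Lambda/8$, the vector $y^k$ is standard, with $U,V,\bar U,\bar V\in[0,m_k]$ and $P,Q,\bar P,\bar Q=O(\zeta)$. In each of the first $k$ sweeps, $\omega_3=\omega_4=\min\{\omega^*,1\}$.*

*Proof.* Let
$$\Phi=2P^2-2PQ+2Q^2+10(P-\bar P)^2-14(P-\bar P)(Q-\bar Q)+10(Q-\bar Q)^2.$$
This form is positive definite and is at least $P^2+Q^2$. We add three statements to the induction hypothesis.

(a) $\Phi\le2\zeta^2$, and the multipliers of the triggers are at most $2\zeta$.

(b) If $\omega^*\ge1$, then the barred and unbarred parameters agree, $(P,Q)\ne0$, and $|U-V|\le\beta/\gamma$. Moreover, $\lambda=(-t)_+$ on lower triggers and $\mu=t_+$ on upper triggers.

(c) If $\omega^*<1$, then $U=V$, $\bar U=\bar V$ and $0\le U-\bar U\le\beta$.

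All of this holds at $y^0$. Assume it at $y^k$, with $m_{k+1}\le\Lambda/8$, and follow one sweep.

*The price steps.* At a standard vector, (15) gives the following flows.

- A closed arc carries $a_{ij}(t-\bar t)$.
- An open arc carries $a_{ij}(t-\bar t)+(x^\circ_{ij}+a_{ij}\bar t)$.
- A lower and an upper trigger between the same classes together carry $2a_{ij}(t-\bar t)+(1+a_{ij}\bar t)$.

Sum these flows using (11)–(13). A row of $R$ has excess
$$anb_i\big[8(Q-\bar Q)-12(P-\bar P)+\bar Q-2\bar P\big].$$
A row of $S$ has excess $anw_i[\Theta(\bar U,\bar V)-U]$, and a row of $Z$ has excess zero. The column deficits are given by the symmetric expressions. Before positive parts are taken, the price targets in (5) therefore have the form in condition 1, with

$$
\begin{aligned}
\hat P&=\bar P+\tfrac1{12}\big[8(Q-\bar Q)+\bar Q-2\bar P\big],&\qquad\hat U&=\Theta(\bar U,\bar V),\\
\hat Q&=\bar Q+\tfrac1{12}\big[8(P^+-\bar P)+\bar P-2\bar Q\big],&\hat V&=\Theta(\bar V,\bar U).
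\end{aligned}\tag{16}
$$

Here a superscript $+$ denotes the value after relaxation.

The numbers $\hat P$ and $\hat Q$ minimize $\Phi$ in their respective variables. Thus $\Phi\le2\zeta^2$ holds at the targets and after the relaxed steps. The function $\Theta$ is nondecreasing in both arguments, so $\hat U,\hat V\in[0,m_{k+1}]$. Consequently the positive parts have no effect, and the vector is standard after each price step.

Suppose $\omega^*\ge1$. Then (16) reduces to (10) for $(P,Q)$. Also
$$U^+=\big(1-\omega_1(\sigma+\gamma)\big)U+\omega_1\gamma V+\omega_1\beta\in[0,m_{k+1}],$$
and similarly for $V^+$. Furthermore,
$$V^+-U^+=\big(1-\gamma(\omega_1+\omega_2)\big)(V-U)+\omega_2(\beta-\sigma V)-\omega_1(\beta-\sigma U),$$
so that $|V^+-U^+|\le\beta/\gamma$.

Suppose $\omega^*<1$. Then every $\omega_\nu$ equals $\omega^*$. Hence $U^+=V^+\in[0,m_{k+1}]$, and
$$U^+-\bar U=(1-\omega^*)(U-\bar U)+\omega^*(\beta-\sigma\bar U)\in[0,\beta].$$

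In both cases $(U^+,V^+)$ satisfies (14).

*The step in $\lambda$.* By (5) and (15), the target is $\Lambda-t^+>0$ on closed arcs and $(-t^+)_+$ on lower triggers. Open arcs carry flows in $[0,1]$, and upper triggers carry $1+O(\kappa\zeta)>0$. The target on these arcs is therefore zero.

If $\omega^*\ge1$, Lemma 4.1 supplies a lower trigger with $t<0<t^+$. Its multiplier is positive and its target is zero, so (6) forces $\omega_3=1$. The same inequality shows that $(P^+,Q^+)\ne0$. Thus $\omega_3=\min\{\omega^*,1\}$ in all cases.

Move each barred parameter the fraction $\omega_3$ of the way to the new unbarred one. Condition 2 is then preserved, and $\Phi$ does not increase.

*The step in $\mu$.* The closed arcs now carry no flow if $\omega^*\ge1$. Otherwise they carry $O(a\beta+\kappa\zeta)<1$, since the arcs that meet $S$ have weight at most $2a$. Lower triggers carry $O(\kappa\zeta)<1$, and open arcs carry at most $1$. Hence the target is $(t^+)_+$ on upper triggers and zero elsewhere.

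If $\omega^*\ge1$, reverse the signs of both amplitudes supplied by Lemma 4.1. This gives an upper trigger with $t>0>t^+$, which forces $\omega_4=1$. Thus $\omega_4=\omega_3$ in all cases. Since $(-t^+)_+-(t^+)_+=-t^+$, condition 3 is preserved.

Each new trigger multiplier is a convex combination of its old value and a number at most $|P^+|+|Q^+|\le2\zeta$. So (a), (b) and (c) hold again. The prices in $Z$ are still zero, and the reduction changes nothing. $\square$

*Proof of Theorem 4.1.* It suffices to force a constant multiple of the larger term in (3).

Suppose first that $n^2\Gamma\ge n^3\ln(1/\varepsilon)$, so that $\Gamma\ge2$. Use Version I with $\Lambda=\Gamma-1$. Define a feasible $x$ as follows: it equals $1/h$ on the open arcs of $S\times S$, equals $1$ on the arc from the row of supply $2$ to the column of demand $2$, and equals $x^\circ$ elsewhere. Then (4) gives
$$G(y^0)\le\tfrac12+O(1/h)+\Lambda\le\Gamma.$$

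The supply of $S_-$ exceeds its demand by one, so $x^*$ sends at least one unit over closed arcs. Here $m_k=2\beta k$. For $k\le\Lambda/(16\beta)=\Lambda han/8$, Lemma 4.2 shows that every closed arc has
$$\lambda_{ij}\ge\Lambda-2m_k-O(\zeta)\ge\Lambda/2.$$
Hence $G(y^k)\ge\lambda'x^*\ge\Lambda/2>\varepsilon$ for these $k$. The number $\Lambda han/8$ is at least an absolute multiple of $\kappa n^2\Gamma$.

In the remaining case use Version II with $\Lambda=\max\{1,8H\}$. Now $H-m_k=H(1-2\sigma)^k$, so Lemma 4.2 applies for every $k$. Consider the standard vector with both sets of parameters equal to $(0,0,H,H)$ and with zero trigger multipliers. It is nonnegative, and its primal vector is feasible and complementary to it. Thus $x^*=\frac12$ on the two cycles and $x^*=x^\circ$ elsewhere. By (4),
$$G(y^0)=h\chi H^2+O(\kappa n^2\zeta^2)\le1.$$
Summing the squared errors over the two cycles gives
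$$G(y^k)\ge h\big[(U-V)^2+\chi(H-U)(H-V)\big]\ge\tfrac12(1-2\sigma)^{2k}\ge\tfrac12e^{-8\sigma k}.$$
Since $\sigma\le\pi^2/(anh^2)=O(1/(\kappa n^3))$ and $\varepsilon\le1/n$, the theorem follows. $\square$

*Remark.* If all four blocks could use a common parameter $\omega$, the slow variables of Version II would obey
$$U^+=U+\omega\big((1-\sigma)\bar U+\beta-U\big),\qquad\bar U^+=\bar U+\omega(U^+-\bar U).$$
For $\omega=2/(1+\sqrt\sigma)$, this recursion has spectral radius $(1-\sqrt\sigma)/(1+\sqrt\sigma)$, in accordance with [15]. This is the gain that the triggers remove.

## 5. An extension

The preceding example uses unequal weights and a specially chosen starting vector. When $\omega^*$ is fixed, neither is needed. In this section all $a_{ij},s_i,d_j,u_{ij}$ equal $1$, so that (1) asks for the doubly stochastic matrix nearest to $-c$. We start from zero prices, at $y^0=(0,0,c_+,0)$.

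**Theorem 5.1.** *There is an absolute constant $c_1>0$ with the following property. Fix $\omega^*\in(0,2)$, and let $n$ be sufficiently large in terms of $\omega^*$. For every $\Gamma\ge1$ and $0<\varepsilon\le1/n$, there is a matrix $c$ such that $G(y^0)\le\Gamma$ and every run from $y^0$ has*
$$G(y^k)>\varepsilon\qquad\text{for all }k\le c_1\delta^3\big(n^2\Gamma+n^3\ln(1/\varepsilon)\big).$$

We first describe the example for the second term. Let $L$ be an integer with $\max\{4,\sqrt n\}\le L\le n/2$, and put $g=n-L$. The first $g$ rows and columns form the *cluster*. The other $2L$ nodes are the interior of a path $v_0,\dots,v_{2L+1}$ from row $1$ to column $1$.

Let $x^*=\frac12$ on the arcs of the path. On the cluster let $x^*_{ij}=r_ir_j/(g-\frac12)$, where $r_1=\frac12$ and $r_i=1$ otherwise. Let $x^*=0$ elsewhere. This matrix is doubly stochastic.

Define prices $p^*,q^*$ equal to $\sqrt L$ on the cluster and to $\max\{L-l,\,l-L-1\}/\sqrt L$ at $v_l$. On the support of $x^*$, put $c_{ij}=q^*_j-p^*_i-x^*_{ij}\le0$ and $\lambda^*_{ij}=0$. Off the support, put $c_{ij}=\sqrt L$ and $\lambda^*_{ij}=\sqrt L+p^*_i-q^*_j\ge0$. Then $x^*$ solves (1) and $y^*=(p^*,q^*,\lambda^*,0)$ solves (2). By (4), the vectors $z_\theta=(1-\theta)y^*+\theta y^0$ satisfy
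$$G(z_\theta)=\theta^2\qquad(0\le\theta\le1).$$
For $y\ge0$ define
$$\theta(y)=1-\frac1{g\sqrt L}\sum_{i\le g}p_i\le1.$$

**Lemma 5.1.** *There is an absolute constant $C_1$ such that, if $y\ge0$, $G=G(y)\le1$ and $\theta=\theta(y)\ge0$, then*
$$\theta\le C_1\sqrt G,\qquad\|y-z_\theta\|\le C_1L\sqrt{nG}.$$

*Proof.* Let $\xi$ be the price part of $y-y^*$, regarded as a function on the $2n$ nodes. Its mean over the cluster rows is $\bar\xi=-\theta\sqrt L$.

Take $x=x^*$ in (4). This gives $|x(y)-x^*|\le\sqrt{2G}$ and $\sum\mu_{ij}\le2G$. It also shows that the sum of $\lambda$ is at most $2G$ on the path and at most $4nG$ on the cluster. On the support of $x^*$,

$$
\xi(\text{column }j)-\xi(\text{row }i)=x_{ij}(y)-x^*_{ij}-\lambda_{ij}+\mu_{ij}.\tag{17}
$$

Squaring (17) and summing over the cluster arcs gives
$$g\sum_{\text{cluster nodes}}(\xi-\bar\xi)^2=O(n^2G).$$
Averaging (17) over $i\le g$ with $j=1$ gives $\xi(\text{column }1)-\bar\xi=O(\sqrt G)$. Summing (17) along the path, with the appropriate signs, then gives $\xi(v_l)-\bar\xi=O(\sqrt{LG})$ for every $l$. The optimal price at $v_L$ is zero, so $\xi(v_L)\ge0$. Hence $\theta=O(\sqrt G)$.

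The price part of $y-z_\theta$ equals $\xi-\bar\xi$ on the cluster and differs from it by at most $\theta\sqrt L$ at each other node. Its squared Euclidean norm is therefore $O((n+L^2)G)=O(L^2G)$, and it contributes $O(nL^2G)$ to $\|y-z_\theta\|^2$.

The $\mu$-part has norm at most $2G$. The $\lambda$-part is determined by the other parts and by $x(y)-x(z_\theta)$, which has norm $O(\sqrt G)$. It too contributes $O(nL^2G)$. $\square$

*Proof of Theorem 5.1.* Suppose first that $n^2\Gamma\le n^3\ln(1/\varepsilon)$, and use the example above. Write $G_k=G(y^k)$ and $\theta_k=\theta(y^k)$, so that $G_0=\theta_0=1$. Let $\Delta_k$ be the value of $\Delta$ for the sweep from $y^k$. The step in $p$ changes the mean cluster row price by at most $2\eta/\sqrt{ng}$, and the reduction can only lower it. Hence

$$
\theta_k-\theta_{k+1}\le\frac{3\sqrt{\Delta_k}}{n\sqrt L}.\tag{18}
$$

We claim that $\theta_k\ge\frac14\sqrt{G_k}$ for all $k$, provided $L=\lfloor c_2\delta^2n\rfloor$ with a small absolute constant $c_2>0$. Assume this for $k$. We may suppose that $G_k>0$.

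If $G_k<2\theta_k^2$, use $\Delta_k\le2G_k/\delta$ in (18). For large $n$ this gives $\theta_{k+1}\ge\frac14\sqrt{G_k}\ge\frac14\sqrt{G_{k+1}}$.

If $G_k\ge2\theta_k^2$, then (8) with $z=z_{\theta_k}$ and Lemma 5.1 give
$$G_k/2\le\Delta_k+8C_1L\sqrt{nG_k\Delta_k}.$$
Hence $G_k\le C_2^2nL^2\Delta_k$ for an absolute constant $C_2$. By (7),
$$\sqrt{G_k}-\sqrt{G_{k+1}}\ge\frac{\delta\Delta_k}{4\sqrt{G_k}}\ge\frac{\delta\sqrt{\Delta_k}}{4C_2L\sqrt n}.$$
If $c_2\le(48C_2)^{-2}$, comparison with (18) yields $\theta_k-\theta_{k+1}\le\frac14(\sqrt{G_k}-\sqrt{G_{k+1}})$. This proves the claim.

Now let $T=\lfloor\delta n^2L/1152\rfloor$ and $j\le T$. By (18), (7), the Cauchy–Schwarz inequality and the claim,
$$\theta_k-\theta_{k+j}\le\frac3{n\sqrt L}\sqrt{\frac{2jG_k}\delta}\le\frac{\theta_k}2.$$
Lemma 5.1 therefore gives $G_k\ge C_1^{-2}4^{-\lceil k/T\rceil}$. Since $T$ is at least an absolute multiple of $\delta^3n^3$ and $\varepsilon\le1/n$, the required bound follows.

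Suppose next that $n^2\Gamma>n^3\ln(1/\varepsilon)$, so that $\Gamma\ge8$. Let $h=\lfloor n/2\rfloor$ and $l=n-h-1$. Partition the rows into groups of sizes $h+1$ and $l$, and the columns into groups of sizes $h$ and $l+1$. Define three matrices, constant on each of the four resulting blocks, by

$$
c=\begin{pmatrix}0&\Gamma-1\\0&0\end{pmatrix},\qquad
\bar x=\begin{pmatrix}\frac1{h+1}&\frac1{(h+1)(l+1)}\\[2pt]0&\frac1{l+1}\end{pmatrix},\qquad
\tilde x=\begin{pmatrix}\frac1h&0\\[2pt]-\frac1{hl}&\frac1l\end{pmatrix}.
$$

Every feasible matrix has mass at least one in the upper right block, and $\bar x$ is feasible with $|\bar x|^2\le2$. Since $x(y^0)=0$, we obtain
$$\Gamma-1\le\phi(x^*)=G(y^0)\le\Gamma.$$
The matrix $\tilde x$ has unit row and column sums, and $\phi(\tilde x)\le2$. So (4) gives $G(y)\ge\Gamma-3-\bar\lambda$, where $\bar\lambda$ is the mean of $\lambda$ over the lower left block.

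Initially $\bar\lambda=0$, and a sweep changes it by at most $2\eta/\sqrt{hl}\le6\eta/n$. By (7) and the Cauchy–Schwarz inequality, $\bar\lambda\le(6/n)\sqrt{2k\Gamma/\delta}$ after $k$ sweeps. But $G(y^k)\le1$ requires $\bar\lambda\ge\Gamma/2$, and hence $k\ge\delta n^2\Gamma/288$. $\square$

## 6. Concluding remarks

Under the hypotheses of Theorem 4.1, the order (3) is the exact worst case of the four-block method, even if all relaxation parameters are selected with full knowledge of the problem. All three theorems remain valid, with the same proofs, if the reduction is omitted. The reduction therefore does not affect this order.

Theorem 4.1 concerns exact arithmetic, a degenerate problem and a prescribed starting vector. It relies on the requirement (6) that one parameter serve a whole block and preserve nonnegativity. It does not apply to methods that relax and then project each component separately, or that rescale the data between phases. For equal weights, the constant in Theorem 5.1 deteriorates as $\omega^*$ approaches $2$. We do not know whether adaptively chosen parameters can improve the order in that case.
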